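# Private federated U-statistics beyond the Monte Carlo rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ parties who want to release a U-statistic of degree $k\ge2$ under central $\epsilon$-differential privacy without a trusted curator. With $m$ secure kernel evaluations, the protocol of Sinh and Ramon has mean squared error $O(1/m+k^2/(n\epsilon)^2)$. Matching the accuracy of a curator therefore has quadratic cost.

We give a protocol that replaces $1/m$ by $V/m$, where $V\le1/4$ adapts to the input. For every bounded kernel and every data distribution, $V$ tends to zero. If the rows of the kernel have covering dimension $d\ge1$, the error for fixed $k$ is
$$\tilde O\big(n/m^2+m^{-1-1/(kd)}\big)+O\big((n\epsilon)^{-2}\big).$$
The protocol uses the kernel as a black box, does not know $d$, and is purely differentially private on all inputs. We prove that this trade-off is optimal among black-box methods, up to logarithmic factors, for every $k$ and $d$.

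## 1 Introduction

A U-statistic is the average of a symmetric function $f$, the kernel, over all $k$-element subsets of a sample (Hoeffding, 1948). Rank correlations, dispersion measures, and the empirical risks of ranking and metric learning have this form. In federated learning each term involves records of several owners, so every kernel evaluation requires a secure computation.

In this paper, party $P_i$ holds one record $x_i$, the kernel takes values in $[0,1]$, and the target is
$$U=\binom nk^{-1}\sum_{i_1<\dots<i_k}f(x_{i_1},\dots,x_{i_k}).$$
A curator can release $U$ under $\epsilon$-differential privacy (DP) with mean squared error (MSE) $O(k^2/(n\epsilon)^2)$. We call this *central accuracy*, and we ask how much work the parties need to reach it.

### 1.1 Related works

Bell et al. (2020) and Ghazi et al. (2024) study degree 2, mainly under local DP. Chaudhuri et al. (2024) assume a curator. Sinh and Ramon (2026) use multi-party computation (MPC) to average $f$ over a public random set $E$ of tuples and add one noise term. They obtain MSE $O(1/|E|+k^2/(n\epsilon)^2)$ at a cost proportional to $|E|$. This is the result we improve.

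Without privacy, the closest work is by Kong and Zheng (2021). They group similar records and sample tuples from combinations of groups. For univariate i.i.d. data this gives error $o(1/m)$, with polynomial gains for Lipschitz kernels and densities bounded below. We use the same kind of stratified estimator. Their groups come from sorting or clustering coordinates, whereas ours are learned from kernel values.

For the grouping we adapt the refinement by random tests of Duraj, Konieczny and Potępa (2024), which builds on Chazelle and Welzl (1989) and resembles random tree embeddings (Indyk, 2004). That bounded VC dimension yields small, nearly homogeneous partitions is known from regularity lemmas; see Fox, Pach and Suk (2019).

A design that depends on the data is hard to make private. The general conversions of Tětek (2022) and Blocki et al. (2023) calibrate the noise to an a priori error bound divided by $\epsilon$, which would erase our instance-dependent gain. We borrow the idea of cutting a sorted list at noisy positions from Cohen et al. (2023) and Imola et al. (2025). The latter also realign the cuts by an injection and use the standard step of mixing in a wide distribution to obtain pure DP.

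### 1.2 Contributions

- We give a protocol with MSE $V/m+O(k^2/(n\epsilon)^2)$ for every bounded kernel, and we bound $V$ by a covering integral of the input (Theorem 4.1). For constant $\epsilon$ and covering dimension $d$, the cost of central accuracy falls from $n^2$ to $\tilde O(n^{3/2}+n^{2-2/(kd+1)})$.
- We show that data-independent noise of variance $O(k^2/(n\epsilon)^2)$ suffices for pure DP, although one record can change the entire design.
- We prove a lower bound matching all three terms of the trade-off (Theorem 4.3).

Section 2 fixes notation and Section 3 describes the protocol. Section 4 states its properties, Section 5 compares it with earlier work, and Section 6 concludes. The proofs are in the appendices.

## 2 Background

**Notations.** Let $f:\mathbb X^k\to[0,1]$ be symmetric and $x\in\mathbb X^n$. For a tuple $v$ of indices, $x_v$ is the corresponding tuple of records. Let $\mathcal D\subset[n]^k$ be the set of ordered tuples with distinct entries, so $U$ is the mean of $f(x_v)$ over $\mathcal D$. The notation $\tilde O$ hides powers of $\log n$. As in the comparison made by Sinh and Ramon, the MSE is measured against $U$.

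**Differential privacy.** Two datasets are adjacent if they differ in one record. A mechanism is $\epsilon$-DP if the probability of any event changes by a factor of at most $e^\epsilon$ between adjacent datasets. The Laplace density of scale $\tau$ is $\varphi_\tau(y)=e^{-|y|/\tau}/(2\tau)$.

**Covering dimension.** The *row* of index $i$ is the function $v\mapsto f(x_i,x_v)$ on $[n]^{k-1}$. The distance between two rows is
$$\rho(i,j)=n^{-(k-1)}\sum_{v\in[n]^{k-1}}|f(x_i,x_v)-f(x_j,x_v)|.$$
Let $M(\delta)$ be the least number of parts in a partition of $[n]$ into sets of $\rho$-diameter at most $\delta$, and put
$$\omega_N=\int_0^1\min\{1,M(\delta)/N\}\,d\delta .$$
For real $d\ge1$, let $\mathcal K(d,A)$ be the class of pairs $(f,x)$ with $M(\delta)\le A\delta^{-d}$ for all $\delta\in(0,1]$.

**Examples.** The following hold for every dataset, with $A$ independent of $n$.

- A Lipschitz kernel on $\mathbb X=[0,1]^d$ has dimension $d$, as a grid shows. The Gini mean difference has $d=1$.
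- The duplicate pair ratio, $f(z,z')=\mathbb I[z=z']$, has $d=1$. Give each value of frequency above $\delta/2$ its own part and merge the rest.
- Kendall's $\tau$, rescaled to $[0,1]$, has $d=2$. Cut each axis into $O(1/\delta)$ pieces, each a point or an interval of empirical mass at most $\delta/2$.
- If $\{f(z,\cdot):z\in\mathbb X\}$ has pseudo-dimension $d$, then its $L^1$ packing numbers under any distribution are at most $e(d+1)(2e/\delta)^d$ (Haussler, 1995). Such kernels have dimension $d$.

## 3 Proposed protocol

**Threat model.** We use the model $\mathcal M_{\rm HF}$, in which Sinh and Ramon obtain their best costs. Channels are secure. A static semi-honest adversary corrupts at most a fraction $1-f_H$ of the parties, for any $f_H>0$, and possibly the aggregator. Oblivious transfer (OT) is available.

**Parameters.** Let $0<\epsilon\le1$ and $b=C_0k/(n\epsilon)$, where $C_0$ is a sufficiently large absolute constant. The budget is an integer $m$ with
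$$n\ln n\le m\le b^{-2}.\tag{1}$$
Above this range, plain sampling already has central accuracy. For $n\le m<n\ln n$, Theorem 4.3 leaves room for only a polylogarithmic gain. Set
$$s=\Big\lfloor \frac mn\Big\rfloor,\quad a=\Big\lceil\frac{32\ln n}{\epsilon}\Big\rceil,\quad N=\max\Big\{1,\Big\lfloor\min\Big(m^{1/k},\frac{n}{k(2a+1)}\Big)\Big\rfloor\Big\},\quad r=\Big\lceil\frac{6m}{N^k}\Big\rceil .$$
Let $J\ge0$ be the least integer such that $\beta:=2^Jb\ge m^{-1/2}$. Condition (1) implies
$$k^2\le n,\quad \epsilon\ge n^{-1/2},\quad m\le \frac{n^2}4,\quad \frac{m^{1/k}}{2\ln n}\le N\le \frac n2,\quad \beta\le\frac2{\sqrt m}\le1.\tag{2}$$

> **Protocol $\prod_{\text{S-MPC}}$.** All random choices and intermediate values below remain secret.
>
> 1. *Sharing phase.* Each party secret-shares its record.
>
> 2. *Sorting phase.* Draw $s$ independent tests $(v_l,u_l)$, uniform in $[n]^{k-1}\times[0,1)$. The signature of index $i$ is the bit string $(\mathbb I[f(x_i,x_{v_l})>u_l])_{l\le s}$. Sort the indices lexicographically by signature, breaking ties by index.
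>
> 3. *Computing phase.*
>    - Draw independent $z_1,\dots,z_N\in\{-a,\dots,a\}$ with $\mathbb P(z_j=z)\propto e^{-\epsilon|z|/8}$. Put $L_j=\lceil n/N\rceil+a+z_j$.
>    - Cut the sorted list into consecutive blocks of lengths $L_1,\dots,L_N$, truncating at the end of the list. The *label* of an index is the number of its block.
>    - A *stratum* $S$ consists of the tuples in $\mathcal D$ with a given sequence of labels. Let $w_S=|S|/|\mathcal D|$.
>    - From each nonempty stratum draw $r$ independent uniform tuples $v_{S,1},\dots,v_{S,r}$, and compute
>    $$\hat U=\sum_S\frac{w_S}{r}\sum_{j=1}^rf(x_{v_{S,j}}).$$
>
> 4. *Noise generation phase.* Choose a scale $\tau$. It equals $1$ with probability $n^{-2}$, equals each of $2b,4b,\dots,2^Jb$ with probability $4^{-J}$, and equals $b$ otherwise. Draw $\eta$ with density $\varphi_\tau$.
>
> 5. *Aggregation phase.* Reveal the point $\tilde U$ of $\{0,n^{-2},2n^{-2},\dots,1\}$ nearest to $\hat U+\eta$.

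One record can affect the design in two ways. It can move in the sorted list and shift every block, which the random lengths hide. It can also occur in a test and change every signature. This second event is rare, and the rare large noise scales hide it.

**Functionalities.** Phases 2–5 form one Boolean circuit. Its gates are evaluated on additive shares by random committees of size about $q=\lceil(\kappa+\ln n)/f_H\rceil\le n$, where $\kappa$ is a statistical security parameter. When stating costs, we assume that records and kernel values have $\ell$ bits and that $f$ has a circuit with $G_f$ gates.

## 4 Properties

**Theorem 4.1.** *Assume (1). For every symmetric kernel $f:\mathbb X^k\to[0,1]$, the following hold.*

1. ***Privacy and security.** The output is $\epsilon$-DP. The protocol is secure under $\mathcal M_{\rm HF}$ in the OT-hybrid model, with statistical error $e^{-\kappa}$.*
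2. ***Communication complexity.** The protocol evaluates $f$ at most $8m$ times. Its total communication and computation, including preprocessing and counting OT calls, are $\tilde O(q^2m(G_f+k^2\ell))$. Each party bears an $O(1/n)$ share of this bound.*
3. ***Utility.** For every dataset, $\mathbb E(\tilde U-U)^2\le V/m+6b^2$, where $V=V(f,x)$ satisfies*
$$V\le\min\Big\{\frac14,\ k\Big(\frac{7n\ln n}{m}+30\,\omega_N\ln^2n\Big)\Big\}.$$
4. ***Gain for every kernel.** Fix $\epsilon$, a measurable $f$, and a distribution from which the records are drawn independently. Then $\mathbb E_xV\to0$ as $n\to\infty$, uniformly over the budgets in (1). Hence $o(n^2)$ evaluations give central accuracy in expectation over the data.*

**Corollary 4.2.** *Fix $k,d,A$ and assume (1). On $\mathcal K(d,A)$, the MSE is*
$$\tilde O\big(n/m^2+m^{-1-1/(kd)}\big)+O\big((n\epsilon)^{-2}\big).$$
*Central accuracy is reached with $m=\tilde O\big(n^{3/2}\epsilon+(n\epsilon)^{2-2/(kd+1)}\big)$.*

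*Proof.* Splitting the integral at $\delta=N^{-1/d}$ gives $\omega_N=\tilde O(N^{-1/d})$. By (2), this is $\tilde O(m^{-1/(kd)})$. Apply part 3 and solve for $m$. If the solution exceeds $b^{-2}$, take $m=\lfloor b^{-2}\rfloor$ and use $V\le1/4$. ∎

**Optimality.** The next bound applies even to a curator who sees all records.

**Theorem 4.3.** *Fix $k\ge2$, $d\ge1$ and $A\ge\max\{4k+3,2^{kd}\}$. There is $c>0$ such that the following holds for all large $n$, all $m\ge n$ and all $\epsilon\in[1/n,1]$. Every $\epsilon$-DP mechanism that accesses $f$ through at most $m$ adaptive evaluations has MSE at least*
$$c\big(n/m^2+m^{-1-1/(kd)}+(n\epsilon)^{-2}\big)$$
*on some pair in $\mathcal K(d,A)$. Over unrestricted pairs, its worst-case MSE is at least $c/m$ whenever $m\le\frac12\binom nk$.*

Thus the convergence in part 4 of Theorem 4.1 cannot be uniform over kernels.

**Using coordinates.** If the kernel is known to be smooth in given coordinates, the tests can be skipped. This gives a private, distribution-free counterpart of the Lipschitz rate of Kong and Zheng.

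**Proposition 4.4.** *Fix $k,d,L_f$ and assume (1). Let $\mathbb X=[0,1]^d$, and let $f$ be $L_f$-Lipschitz in each argument for the maximum norm. A variant of the protocol has the same privacy, security and asymptotic cost, and MSE $\tilde O(m^{-1-2/(kd)})+6b^2$. For $k=2$ and $d=1$, it has central accuracy at $m=\lceil n\ln n\rceil$.*

## 5 Comparison

The table gives the number of kernel evaluations at which each guarantee reaches central accuracy, for fixed $k$ and $\epsilon$.

| Inputs | Sinh–Ramon | This work | Black-box lower bound |
|---|---|---|---|
| Worst case over all kernels | $O(n^2)$ | $O(n^2)$ | $\Omega(n^2)$ |
| Any fixed kernel, i.i.d. data | $O(n^2)$ | $o(n^2)$ | – |
| $\mathcal K(d,A)$, $kd\le3$ | $O(n^2)$ | $\tilde O(n^{3/2})$ | $\Omega(n^{3/2})$ |
| $\mathcal K(d,A)$, $kd>3$ | $O(n^2)$ | $\tilde O(n^{2-2/(kd+1)})$ | $\Omega(n^{2-2/(kd+1)})$ |
| Lipschitz on $[0,1]$, $k=2$, using coordinates | $O(n^2)$ | $O(n\log n)$ | – |

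**Mean squared error.** Our bound is never worse than that of Sinh and Ramon by more than an absolute constant. Some particular statistics, such as Kendall's $\tau$, have exact near-linear algorithms based on sorting. Those algorithms use the formula of the kernel, so they fall outside Theorem 4.3.

**Cost.** When $G_f$, $\ell$ and $q$ are polylogarithmic, the table also describes total communication and computation, up to logarithmic factors. Our protocol has larger logarithmic factors than the earlier one and needs polylogarithmically many additional rounds.

We count total work because online communication alone can be reduced by generic tools: offline garbling (Beaver et al., 1990) or threshold fully homomorphic encryption (Asharov et al., 2012). Neither reduces the number of gates to be processed, and both can be applied to our smaller circuit.

## 6 Conclusion

A design learned in secret improves on the $1/m$ term for private federated U-statistics while keeping the privacy noise at its central order. The resulting black-box trade-off is nearly optimal in every covering dimension.

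Our results are theoretical, and we have not optimized constants. Sinh and Ramon also treat $n-1$ corruptions. We leave open whether our costs can be reached in that model using only secret sharing and OT.

## A Analysis of the protocol

We first analyze the mechanism in exact arithmetic; Appendix A.3 treats finite precision. Write $T$ for the tests and $L$ for the vector of lengths.

### A.1 Correctness

The lengths sum to at least $n$, so the blocks cover the list. Every block has at most $(1+1/k)n/N$ elements. This is clear for $N=1$, and otherwise follows from $2a+1\le n/(kN)$. Also $|\mathcal D|\ge n^k/2$, since $k^2\le n$. Hence $w_S\le2e/N^k$ and
$$w_S/r\le1/m.\tag{3}$$

Let $\sigma_S^2$ be the variance of $f(x_v)$ for $v$ uniform in $S$, and define
$$V=\mathbb E_{T,L}\sum_Sw_S\sigma_S^2\le\frac14 .$$

**Lemma A.1.** *Given $(T,L)$, the error $\hat U-U$ is a sum of independent centered terms, each ranging in an interval of length at most $1/m$. Its conditional variance is at most $1/(4m)$, and $\hat U\in[0,1]$. Moreover,*
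$$\mathbb E(\hat U+\eta-U)^2\le V/m+5b^2.$$

*Proof.* The strata partition $\mathcal D$, so $\mathbb E[\hat U\mid T,L]=U$ and the weights sum to one. By (3), each term has the stated range. The conditional variance is $\sum_Sw_S^2\sigma_S^2/r\le m^{-1}\sum_Sw_S\sigma_S^2$. The noise is independent and centered, with
$$\mathbb E\eta^2\le2\Big(b^2+4^{-J}\sum_{j=1}^J4^jb^2+n^{-2}\Big)\le5b^2.\qquad∎$$

### A.2 Privacy

Let $x,x'$ differ in record $i$. We first treat tests that do not involve $i$.

**Lemma A.2 (Realigning the blocks).** *Fix tests in which $i$ does not occur. There is a bijection $\Phi$ of $\mathbb Z^N$ with $\|\Phi(L)-L\|_1\le2$ and the following property. If $|z_j|<a$ for all $j$, then $\Phi(L)$ is a possible length vector, and the labelings from $(x,L)$ and $(x',\Phi(L))$ agree outside a set of at most three indices that includes $i$.*

*Proof.* The indices other than $i$ have the same relative order under $x$ and $x'$. Let $p$ and $p'$ be the two positions of $i$.

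For $L\in\mathbb Z^N$, put $\Sigma_j=L_1+\dots+L_j$, and let $t$ be the first index with $\Sigma_t\ge p$. Define $\Phi_p(L)$ by subtracting one from $L_{t+1}$. If $t=N$ or $t$ does not exist, leave $L$ unchanged. This operation preserves $L_1,\dots,L_t$, and hence $t$, so it is a bijection.

Set $\Phi=\Phi_{p'}^{-1}\circ\Phi_p$. It subtracts one from at most one coordinate and adds one to at most one coordinate. This proves the distance bound and the claim that $\Phi(L)$ is possible.

Under $(x,L)$, the first $j$ blocks contain $\min\{n-1,o_j\}$ indices other than $i$, where $o_j=\Sigma_j-\mathbb I[j\ge t]$. The partial sums of $\Phi_p(L)$ are $\Sigma_j-\mathbb I[j\ge t+1]$. They differ from $o_j$ only at $j=t$, and by one.

The same holds for the corresponding numbers $o'_j$ of $(x',\Phi(L))$ and the partial sums of $\Phi_{p'}(\Phi(L))=\Phi_p(L)$. Thus $\sum_j|o_j-o'_j|\le2$. Moving one cut by one place changes at most one label. ∎

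**Lemma A.3 (Coupling the samples).** *Suppose labelings of $x$ and $x'$ agree outside a set $W\ni i$ with $|W|\le3$. The two estimators can be coupled so that*
$$\mathbb P(|\hat U-\hat U'|>21k/n)\le n^{-3}.$$

*Proof.* At most a fraction $\alpha=3k/n$ of $\mathcal D$ meets $W$. Every other tuple has the same labels and kernel value in both executions.

Identify strata by their label sequences. Write $w_S=u_S+\alpha_S$ and $w'_S=u_S+\alpha'_S$, where $u_S$ is the mass of the tuples of $S$ avoiding $W$. Then $\sum_S(\alpha_S+\alpha'_S)\le2\alpha$.

Independently for each pair $(S,j)$, couple the two draws so that they are the same tuple avoiding $W$ with probability $u_S/\max(w_S,w'_S)$. Let $X$ be the total weight $w_S/r$ of the draws for which this fails. Then
$$|\hat U-\hat U'|\le X+\sum_S|w_S-w'_S|\le X+2\alpha,\qquad \mathbb EX\le\sum_S\max(\alpha_S,\alpha'_S)\le2\alpha .$$
By (3), $mX$ is a sum of independent variables in $[0,1]$, so $\mathbb Ee^{mX}\le e^{2(e-1)m\alpha}$. Therefore $\mathbb P(X>5\alpha)\le e^{-m\alpha}\le n^{-3}$, using $m\ge n\ln n$. ∎

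When $i$ occurs in a test, we use no coupling. We instead compare the output densities of two arbitrary designs, using the smoothing provided by the sampling error itself.

We use the Berry–Esseen theorem in the following form. Suppose independent terms each range in an interval of length $h$, and their sum has variance $\sigma^2$. Then the distribution function of the sum is within $h/\sigma$ of the Gaussian one with the same mean and variance. In the next two lemmas, $c,C,C_1$ are positive absolute constants independent of $C_0$.

**Lemma A.4.** *Let $Z$ be such a sum, with centered terms. Let $\tau\ge100h$ and $t=\max(\tau,\sigma)$. Then*
$$\mathbb E\varphi_\tau(y-Z)\le C\varphi_t(y)\ \text{ for all }y,\qquad \mathbb E\varphi_\tau(y-Z)\ge c/t\ \text{ for }|y|\le t.$$

*Proof.* The inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives $\mathbb Ee^{\lambda Z}\le e^{\lambda^2\sigma^2}$ for $|\lambda|\le1/h$.

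Suppose first that $\sigma\le2\tau$. The ratio $\varphi_\tau(y-Z)/\varphi_\tau(y)$ lies between $e^{-|Z|/\tau}$ and $e^{|Z|/\tau}$. By Jensen's inequality and the bound above, its mean lies in $[e^{-2},2e^4]$. Both claims follow because $\tau\le t\le2\tau$.

Now suppose $\sigma>2\tau$, so $t=\sigma$. The standard Gaussian density exceeds $0.12$ on $[-3/2,3/2]$. For $|y|\le\sigma$, Berry–Esseen therefore gives
$$\mathbb P(|Z-y|\le\tau)\ge(0.24\tau-2h)/\sigma\ge\tau/(5\sigma).$$
On this event $\varphi_\tau(y-Z)\ge1/(2e\tau)$, which proves the lower bound.

For the upper bound, assume $y\ge0$; the other case follows by replacing $Z$ with $-Z$. Let $Q$ be the probability measure with density proportional to $e^{Z/\sigma}$. Under $Q$ the terms remain independent. Each has density at least $e^{-h/\sigma}\ge1/2$ relative to its original law, so $\mathrm{Var}_QZ\ge\sigma^2/2$.

By Berry–Esseen, every interval of length $\tau$ has $Q$-probability at most $\sqrt2(0.4\tau+2h)/\sigma\le\tau/\sigma$. Summing over consecutive intervals gives $\mathbb E_Q\varphi_{2\tau}(y-Z)\le2/\sigma$. Since $\varphi_\tau(z)\le2\varphi_{2\tau}(z)e^{-z/\sigma}$ for all $z$,
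$$\mathbb E\varphi_\tau(y-Z)\le2e^{-y/\sigma}\,\mathbb E[e^{Z/\sigma}]\;\mathbb E_Q\varphi_{2\tau}(y-Z)\le8e\,\varphi_\sigma(y).\qquad∎$$

Let $\psi$ be the density of $\eta$. In this mixture, scale $b$ has weight at least $1/2$. Each of the scales $b,2b,\dots,\beta$ has weight at least $4^{-J}/2$.

**Lemma A.5 (Comparing designs).** *Let $Z,Z'$ be sums as in Lemma A.4 with $h=1/m$, variances at most $1/m$, and $|Z|,|Z'|\le1$. For every $y$,*
$$\mathbb E\psi(y-Z')\le C_14^J\,\mathbb E\psi(y-Z).$$

*Proof.* The component of scale 1 contributes to both expectations amounts within a factor $e^2$ of each other. For the other components, put $H(y)=\max_{b\le t\le\beta}\varphi_t(y)$.

We have $b\ge100/m$, and both standard deviations are at most $\beta$. By Lemma A.4, these components contribute at most $CH(y)$ to $\mathbb E\psi(y-Z')$. It remains to show that they contribute at least a constant times $4^{-J}H(y)$ to $\mathbb E\psi(y-Z)$. Let $\sigma^2=\mathrm{Var}\,Z$.

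If $|y|\ge\beta$, then $H(y)=\varphi_\beta(y)$. Jensen's inequality gives $\mathbb E\varphi_\beta(y-Z)\ge\varphi_\beta(y)/e$, so scale $\beta$ suffices.

If $|y|<\beta$, let $\tau$ be the smallest of $b,2b,\dots,\beta$ that is at least $|y|$. Then $H(y)\le\min\{1/(2b),1/(2e|y|)\}\le1/\tau$. We apply the lower bound of Lemma A.4.

- If $\sigma\le\tau$, scale $\tau$ contributes at least $c4^{-J}/(2\tau)$.
- If $\sigma>\tau$, scale $b$ contributes at least $c/(2\sigma)\ge c/(2\beta)\ge c2^{-J}/(2\tau)$. ∎

**Lemma A.6.** *The value $\hat U+\eta$ is $(5\epsilon/8)$-DP.*

*Proof.* Let $g_x$ be its density on input $x$, and let $\mathcal G$ be the event that $i$ occurs in no test.

*Tests involving $i$.* We have $\mathbb P(\mathcal G^c)\le ks/n\le km/n^2$. Every design gives an estimator centered at the same value $U$. Lemmas A.1 and A.5, averaged over designs, thus give $g_x(y\mid T)\le C_14^Jg_x(y)$ for every $T$. By (2), $4^J\le4/(mb^2)$. Hence, for $C_0$ large,
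$$\mathbb E\big[g_x(y\mid T)\,\mathbb I[\mathcal G^c]\big]\le\frac{4C_1k}{n^2b^2}\,g_x(y)=\frac{4C_1\epsilon^2}{C_0^2k}\,g_x(y)\le\frac\epsilon{16}\,g_x(y).\tag{4}$$

*Tests avoiding $i$.* Fix $T\in\mathcal G$. The probability that some $|z_j|$ equals $a$ is at most $2Ne^{-\epsilon a/8}\le n^{-3}$. Every other length vector satisfies $\mathbb P(L)\le e^{\epsilon/4}\mathbb P(\Phi(L))$, by Lemma A.2.

All noise scales are at least $b$. A shift of at most $21k/n$ therefore changes $\psi$ by a factor of at most $e^{21\epsilon/C_0}\le e^{\epsilon/8}$. Apply Lemma A.3 and sum over $L$, using that $\Phi$ is injective:
$$g_x(y\mid T)\le e^{3\epsilon/8}g_{x'}(y\mid T)+2n^{-3}\sup_{u\in[0,1]}\psi(y-u).$$

Since all scales lie in $[b,1]$, we have $n^{-2}\varphi_1\le\psi\le\varphi_1/b$. The supremum is consequently at most $(en^2/b)\,g_{x'}(y)$, and the last term is at most $(\epsilon/8)g_{x'}(y)$.

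Integrating over $T\in\mathcal G$ and adding (4) gives
$$(1-\epsilon/16)\,g_x(y)\le(e^{3\epsilon/8}+\epsilon/8)\,g_{x'}(y).$$
It follows that $g_x(y)\le e^{5\epsilon/8}g_{x'}(y)$. ∎

### A.3 Communication complexity and security

**Circuit size.** There are $ns\le m$ kernel evaluations in the sorting phase. There are $rN^k\le7m$ in the computing phase, counting dummy evaluations of weight zero for empty strata. The remaining gates are as follows.

- Batcher's network sorts the records with $O(n\log^2n)$ comparators on $O(s+\ell+\log n)$ bits.
- The lengths are drawn by scanning a table, using $\tilde O(Na)=\tilde O(n)$ gates.
- A uniform tuple of a stratum is drawn one coordinate at a time, among the unused positions of the prescribed block. The product of the numbers of choices is $|S|$. This takes $\tilde O(k^2)$ gates per tuple.
- Records at secret positions are fetched in batches: sort records and requests together by position, copy each record forward by a prefix scan, and sort back. There are $O(km)$ requests.

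The total is $\tilde O(m(G_f+k^2\ell))$. The depth is a constant times that of $f$, plus a polynomial in $k$ and $\log(n\ell)$.

**Precision.** Thresholds need only as many bits as kernel values. With $O(\log n)$ random bits per draw, all other discrete draws agree with exact ones except with total probability $n^{-8}$. With $O(\log n)$-bit weights and noise, $\hat U+\eta$ is computed to within $n^{-12}$, except with another probability $n^{-8}$.

The exact density is at most $1/b\le n$, and there are $n^2$ rounding boundaries. So the implemented output is within total variation distance $n^{-7}$ of the exactly rounded output.

The noise component of scale 1 gives each grid point probability at least $n^{-4}/15$. Implementation therefore changes each output probability by a factor in $[1-15n^{-3},1+15n^{-3}]$. Lemma A.6 and $\epsilon\ge n^{-1/2}$ now give pure $\epsilon$-DP.

Rounding and finite precision add at most $3n^{-2}\le b^2$ to the MSE. With Lemma A.1, this gives $V/m+6b^2$.

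**Secure evaluation.** This step is standard (Goldreich et al., 1987; Dani et al., 2017). Using public coins, partition the parties at random into committees of size between $q$ and $2q$. Except with probability $n(1-f_H)^q\le e^{-\kappa}$, every committee has an honest member.

Give the circuit bounded fan-out and distribute its gates evenly among the committees. A committee evaluates its gates by the GMW protocol on XOR shares. It creates a random bit by letting each member choose a private random share. To pass a wire on, each member splits its share into fresh shares for the receiving committee. Output shares are refreshed in the same way before they are opened.

Before the opening, everything an honest party sends to corrupted parties is either a proper subset of a fresh sharing or an OT output masked by a fresh bit. It can be simulated by independent uniform bits. The opened honest shares are uniform subject to the value of the output. The adversary's view can thus be simulated from its inputs and $\tilde U$.

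Each gate costs $O(q^2)$ bits and OT calls, or $O(q)$ per member. This proves parts 1 and 2 of Theorem 4.1.

## B Details and proofs for MSE

### B.1 Upper bounds

Draw $i$ uniformly from $[n]$, and $i'$ uniformly from the block of $i$. Given the design, both indices are marginally uniform.

**Lemma B.1.** $V\le k\,\mathbb E\rho(i,i')$.

*Proof.* Fix the design. The quantity $\sum_Sw_S\sigma_S^2$ is the least mean squared error, over $v$ uniform in $\mathcal D$, of predicting $f(x_v)$ from the labels of $v$. Since $|\mathcal D|\ge n^k/2$, it is at most twice the corresponding error for $v$ uniform in $[n]^k$.

In the latter case, the coordinates are independent given their labels. Let $v^{(t)}$ be obtained by redrawing coordinate $t$ within its block. The Efron–Stein inequality bounds that error by
$$\frac12\sum_{t=1}^k\mathbb E\big(f(x_v)-f(x_{v^{(t)}})\big)^2.$$
Each square is at most the absolute difference. By symmetry of $f$, this difference has mean $\mathbb E\rho(i,i')$. ∎

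An *$l$-cell* is a maximal set of indices sharing their first $l$ signature bits. It is an interval of the sorted list. The *depth* $\lambda(B)\le s$ of a nonempty block $B$ is the length of the common prefix of its signatures. Let $\theta_l$ be the fraction of indices in blocks of depth less than $l$.

Such a block is contained in no $l$-cell, so each $l$-cell meets at most two of them. Blocks have at most $3n/(2N)$ elements. Hence
$$\theta_l\le\frac3N\sum_{l\text{-cells }\Gamma}\min\{1,|\Gamma|N/n\}.\tag{5}$$

**Lemma B.2.** *For $1\le l\le s$, we have $\mathbb E\theta_l\le5l\,\omega_N$.*

*Proof.* For the analysis only, let $R$ consist of $N$ independent uniform indices, independent of the tests. It meets a cell $\Gamma$ with probability at least $(1-e^{-1})\min\{1,|\Gamma|N/n\}$. By (5), $\mathbb E\theta_l$ is at most $5/N$ times the expected number of $l$-cells that meet $R$.

Fix $R$ and a minimum spanning tree of $R$ for $\rho$. The number of tree edges longer than $\delta$ is one less than the number of components of the graph joining points at distance at most $\delta$. That graph has at most $\min\{N,M(\delta)\}$ components. Integrating over $\delta$ shows that the tree has weight at most $N\omega_N-1$.

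A single test separates indices $j,j'$ with probability exactly $\rho(j,j')$. The number of cells meeting $R$ is at most one plus the number of separated tree edges. Its expectation is therefore at most $1+l(N\omega_N-1)\le lN\omega_N$. ∎

**Proof of Theorem 4.1, part 3.** A pair at distance $\rho$ agrees on the first $l$ tests with probability at most $e^{-l\rho}$. For each pair, apply this with the least $l\le s$ such that $l\rho>3\ln n$, if there is one. By a union bound, with probability at least $1-1/n$ every block $B$ has diameter at most $6\ln n/(\lambda(B)+1)$.

For $0\le\lambda\le s$,
$$\frac1{\lambda+1}=\frac1{s+1}+\sum_{l=1}^s\frac{\mathbb I[\lambda<l]}{l(l+1)}.$$
Using Lemma B.2 and $m/n<s+1\le n$, we obtain
$$\mathbb E\rho(i,i')\le\frac1n+6\ln n\Big(\frac1{s+1}+\sum_{l=1}^s\frac{\mathbb E\theta_l}{l(l+1)}\Big)\le\frac{7n\ln n}{m}+30\,\omega_N\ln^2n.$$
Lemma B.1 completes the proof. ∎

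**Proof of Theorem 4.1, part 4.** Fix $\gamma>0$. Step functions on finite products of measurable partitions are dense in $L^1$ of a product measure. So there is $\bar f:\mathbb X^k\to[0,1]$, with finitely many distinct sections $\bar f(z,\cdot)$, such that $\mathbb E|f-\bar f|\le\gamma^2$ on independent records. Let $K$ be the number of sections.

Let $e_j$ be the mean absolute difference between the rows of $j$ under $f$ and under $\bar f$. Accounting for tuples with repeated indices, $\mathbb Ee_i=\mathbb Ee_{i'}\le\gamma^2+k^2/n\le2\gamma^2$ for large $n$.

Fix $l\le s$ and consider three events.

- The block of $i$ has depth less than $l$. By (5), this has probability at most $3\cdot2^l/N$.
- For $i$ or $i'$, the first $l$ signature bits under $f$ and $\bar f$ differ in more than $\gamma l$ places. By Markov's inequality, this has probability at most $4\gamma$.
- Some two rows of $\bar f$ at distance above $3\gamma$ are separated by at most $2\gamma l$ of the first $l$ tests. By Hoeffding's inequality, given $x$, this has probability at most $K^2e^{-2\gamma^2l}$.

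Outside these events, the $\bar f$-rows of $i$ and $i'$ are within $3\gamma$, so $\rho(i,i')\le3\gamma+e_i+e_{i'}$. Thus
$$\mathbb E_xV\le k\big(3\cdot2^l/N+K^2e^{-2\gamma^2l}+7\gamma+4\gamma^2\big).$$
By (1) and (2), $s$ and $N$ tend to infinity uniformly in $m$. Let $n\to\infty$, then $l\to\infty$, then $\gamma\to0$. This shows that $\nu_n:=\max_m\mathbb E_xV\to0$.

The budget $m=\lceil\max\{n\ln n,\nu_n/b^2\}\rceil=o(n^2)$ satisfies (1) for large $n$ and gives MSE at most $7b^2$. ∎

**Proof of Proposition 4.4.** Divide $[0,1]^d$ into $\lfloor N^{1/d}\rfloor^d\le N$ equal cubes. Sort by cube number, breaking ties by index, and draw the blocks as before. Label an index by the pair (block, cube).

At most $2N$ labels occur. They occupy intervals of the list, which one further sort extracts. There are thus at most $7\cdot2^km$ evaluations. The strata only become smaller, so (3) still holds.

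Changing $x_i$ leaves the cube of every other record unchanged. Lemma A.2 therefore holds for the new labels, and the rest of Appendix A applies with $\mathcal G$ certain.

On a stratum, $f$ varies by at most $kL_f/\lfloor N^{1/d}\rfloor$. Hence $V=O(N^{-2/d})$, and (2) gives the bound. For $k=2$ and $d=1$, we get $V/m=O(\ln^2n/m^2)=O(n^{-2})$. ∎

### B.2 Lower bound

We prove Theorem 4.3 one term at a time. Constants may depend on $k$ and $d$. We may assume that outputs lie in $[0,1]$.

**The term $(n\epsilon)^{-2}$.** Let $f$ be the mean of $k$ bits, so $M(\delta)\le2$. Compare the zero dataset with one containing $\lceil1/\epsilon\rceil$ ones. Their statistics differ by at least $1/(n\epsilon)$, while their output probabilities are within a factor $e^2$. On one of them, the error is at least $1/(2n\epsilon)$ with probability at least $1/(2e^2)$.

Each remaining term now needs proof only when it exceeds $n^{-2}$. Take $\mathbb X=[n]$ and $x_i=i$, and draw $f$ at random. It suffices to consider deterministic algorithms. Their average squared error is at least the expected posterior variance of $U$. Call the mean of a row its *mass*. The distance between two rows is at most the sum of their masses.

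**The term $n/m^2$.** Here $m\le n^{3/2}$. Let $Q$ be a set of $\lfloor n/3\rfloor$ indices, and put $K=\lceil6m/|Q|\rceil$. Outside $Q$, choose disjoint groups $R_1,\dots,R_K$ of size $\lfloor n/(3K)\rfloor$. Call the remaining set $R_0$.

Independently, give each $i\in Q$ no color with probability $1/2$, and a uniform color in $[K]$ otherwise. Set $f=1$ on tuples consisting of one colored $i\in Q$, one member of the group of its color, and $k-2$ entries from $R_0$. Set $f=0$ elsewhere.

We check the covering condition. There are at most $2K+2$ distinct rows, so $M(\delta)\le(4k+2)/\delta$ for $\delta<2k/K$. For $\delta\ge2k/K$:

- The rows of $Q$ have mass at most $k/K$ and form one part.
- The rows of $R_0$ coincide and form one part.
- Each $R_j$ has a single row, and the masses of these $K$ rows sum to at most $k$. Those of mass at most $\delta/2$ form one part, and there are at most $2k/\delta$ others.

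Thus $M(\delta)\le(4k+3)/\delta$, and $(f,x)\in\mathcal K(d,A)$.

The statistic $U$ is the number of colored indices times
$$\Big\lfloor \frac n{3K}\Big\rfloor\binom{|R_0|}{k-2}\Big/\binom nk=\Omega\Big(\frac1{Kn}\Big).$$
An evaluation reveals at most whether one index has one specified color. Call $i\in Q$ *open* if, at the end, at most $K/2$ colors have been tried for it, all without success.

At most $2m/K$ indices have more than $K/2$ tries. A try of a new color after $t$ failures succeeds with probability $1/(2K-t)\le1/K$. The expected number of indices that are not open is therefore at most $3m/K\le|Q|/2$.

Given the transcript, the colors remain independent. An open index with $t$ failures is colored with probability $(K-t)/(2K-t)\in[1/3,1/2]$. The expected posterior variance is thus $\Omega(n/(Kn)^2)=\Omega(n/m^2)$.

**The term $m^{-1-1/(kd)}$.** Here $m\le n^{2kd/(kd+1)}$. If $(k,d)=(2,1)$, this term is at most $n/m^2$. So assume $k-1-1/d>0$.

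Let $K$ be least with $\binom Kk\ge2m$. Then $K=\Theta(m^{1/k})$, and $K\le n$ for large $n$. Split $[n]$ into $K$ groups whose sizes differ by at most one. Give each set of $k$ groups an independent Bernoulli bit with mean $p=K^{-1/d}/2$. Let $f$ equal that bit on tuples from those $k$ distinct groups, and zero on all other tuples.

Each evaluation reveals at most one bit, so at least $m$ bits remain unseen. Each bit has coefficient $\Omega(K^{-k})$ in $U$. The posterior variance is therefore
$$\Omega\big(mp(1-p)K^{-2k}\big)=\Omega\big(m^{-1-1/(kd)}\big).\tag{6}$$

The number of nonzero bits involving a given group is binomial, with mean
$$\mu=p\binom{K-1}{k-1}=\Theta(K^{k-1-1/d}).$$
By Chernoff's bound, all these numbers are at most $2\mu$, except with probability $Ke^{-\mu/3}$. In that case every row has mass at most $2\mu(k-1)!(2/K)^{k-1}\le2^kp$.

It follows that $M(\delta)=1$ for $\delta\ge2^kK^{-1/d}$. For smaller $\delta$, we have $M(\delta)\le K\le2^{kd}\delta^{-d}$. Hence $(f,x)\in\mathcal K(d,A)$.

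The exceptional kernels contribute at most $Ke^{-\mu/3}$ to the average squared error, which is negligible compared with (6). So (6) holds for some pair in the class.

**Unrestricted kernels.** Use the last construction with $p=1/2$. The condition $m\le\frac12\binom nk$ ensures $K\le n$, and the posterior variance is $\Omega(1/m)$. ∎
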